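# Square-Root Regret for Bandit Convex Optimization in Constant Time per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for bandit convex optimization, such as the projection-free method of Garber and Kretzu, spend $O(n)$ arithmetic operations per round in dimension $n$ and have regret $O(\sqrt n\,T^{3/4})$ over $T$ rounds. Second-order methods reach $\tilde O(n^{3/2}\sqrt T)$, but the fastest known one needs order $n^2$ operations and two oracle calls per round. We show that the better regret can be obtained with less arithmetic than either kind uses. For oblivious Lipschitz losses on a well-rounded feasible set, our algorithm has expected regret $\tilde O(n^{3/2}\sqrt T)$, performs $O(1)$ operations per round, and evaluates the gauge of the set only $O(T/n^2)$ times. If the set is accessible only through linear optimization, the same regret takes $\tilde O(T/n)$ oracle calls and $\tilde O(n)$ operations per round. For sets whose outer and inner radii have ratio $\kappa\le n$, the gauge version has the same regret. It costs $O(\kappa^2)$ operations per round at every horizon, and $O(1)$ once $T=\tilde\Omega(\kappa^2n^5)$.

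## 1 INTRODUCTION

This paper is about the computational price of low regret in bandit convex optimization (BCO), where a learner repeatedly picks a point in a convex set and sees only the value of a convex loss at that point.

One line of work keeps each round cheap. The method of Flaxman, Kalai and McMahan [7] takes a gradient step and a projection. Chen, Zhang and Karbasi [5] replaced the projection with linear optimization, at regret $O(T^{4/5})$. Garber and Kretzu [9] brought this down to $O(\sqrt n\,T^{3/4})$, the rate of [7], with $O(T)$ linear optimization steps and $O(n)$ operations per round. They motivated their method by the impractical running times of the algorithms with better rates.

A second line of work estimates curvature and attains regret of order $\sqrt T$. To our knowledge, the best bound for adversarial losses is $\tilde O(n^{3/2}\sqrt T)$ [3, 11, 16]. The fastest algorithm attaining it is due to He and Zhang [11]. It samples through a dense $n\times n$ matrix and updates that matrix in every round, at a cost of order $n^2$. Repeating each action $K$ times divides this cost by $K$, but multiplies the regret bound by $\sqrt K$.

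This leaves open whether second-order regret is attainable within a first-order budget of arithmetic and oracle calls. We show that it is, in the setting of [9]. On a well-rounded set we obtain regret $\tilde O(n^{3/2}\sqrt T)$ with a number of operations per round that does not depend on the dimension (Table 1). For long stretches the learner alternates between two stored vectors, and a round consists of selecting one of them and updating one number.

**Table 1.** Dependence on $n$ and $T$ for well-rounded sets, without constants and logarithms.

| METHOD | ORACLE | CALLS PER ROUND | OPERATIONS PER ROUND | REGRET |
|---|---|---|---|---|
| Flaxman et al. [7] | projection | $1$ | $n$ | $\sqrt n\,T^{3/4}$ |
| Garber and Kretzu [9] | linear opt. | $1$ | $n$ | $\sqrt n\,T^{3/4}$ |
| He and Zhang [11] | gauge | $1$ | $n^2$ | $n^{3/2}\sqrt T$ |
| This work (Thm. 1) | gauge | $1/n^2$ | $1$ | $n^{3/2}\sqrt T$ |
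| This work (Thm. 1) | linear opt. | $1/n$ | $n$ | $n^{3/2}\sqrt T$ |

Our starting point is the observation in [9] that a block of $K$ rounds may share one iterate, as long as the signal accumulated over the block stays below the noise. That method still draws a new direction in each round, which is the expensive step once the sampling matrix is dense. We add three ideas.

1. **The block shares its samples too.** We draw two points and choose between them by coin flips. The estimate $D$ of their total loss difference has noise of order $\sqrt K$. We explore with standard deviation about $1/n$ per direction, so by Gaussian concentration the signal is only of order $K/n$. Blocks of length $n^2$ are therefore free.
2. **The coin leans toward the point that has done better.** This earns a gain proportional to $D^2$, which cancels the variance term of the update. Blocks can then grow like $\sqrt T$, and all matrix and oracle work becomes a lower-order cost.
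3. **One potential function handles all comparators.** A block loss has range of order $K$, so existing regret bounds would lose a factor $\sqrt K$ if used as black boxes. We give a new update with a short direct analysis, which needs no focus region.

The guarantees in [3, 11] are broader in other respects. They hold with high probability, against adaptive adversaries, and without Lipschitz continuity. Our proof needs oblivious Lipschitz losses. Like [11], we store $O(n^2)$ numbers. On well-rounded sets, the first-order regret bound remains the smaller one until $T$ is about $n^4$.

### 1.1 Additional Related Work

**Projection-free Methods:** When the dimension may grow with $T$, one linear optimization per round cannot beat regret $T^{3/4}$, even with full information [2, 20]. This does not conflict with our bound, which depends on $n$. We handle the constraint by the radial extension of Mhammedi [15], in the bandit form of Fokkema et al. [8].

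**Bandit Convex Optimization:** Bubeck, Eldan and Lee [4] gave a polynomial-time algorithm with $\mathrm{poly}(n,\log T)\sqrt T$ regret. Rajaraman and Han [17] proved a lower bound of order $n^{4/3}\sqrt T$ for noisy Lipschitz losses on the ball at long horizons.

We borrow several ideas. Curvature estimation from function values, paid for by a log-determinant, comes from [8, 12, 19]. Restarting after negative regret comes from [4, 10]. Updating the sampling matrix directly, and scaling down responses taken outside the set, follow [11]. Concentration is used to bound two-point estimators in [18]; see also [1]. Our learner, however, observes one value per round. Leaning toward the leader of two actions, with their average as the benchmark, is studied in [6].

## 2 PRELIMINARIES

### 2.1 Bandit Convex Optimization And Assumptions

The feasible set $\mathcal K\subset\mathbb R^n$ is compact and convex, with $r\mathcal B^n\subseteq\mathcal K\subseteq R\mathcal B^n$, where $\mathcal B^n$ is the Euclidean unit ball. We write $\kappa=R/r$ and call $\mathcal K$ *well-rounded* if $\kappa=O(1)$.

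Convex losses $f_1,\dots,f_T:\mathbb R^n\to\mathbb R$ are fixed before play begins. On $\mathcal K$ they satisfy $|f_t|\le M$, and their subgradients have norm at most $G$. The learner knows $T,r,R,M,G$. In round $t$ it plays $y_t\in\mathcal K$ and observes $f_t(y_t)$. Its expected regret is
$$\mathbb E[\mathcal R_T]=\sum_{t=1}^T\mathbb E f_t(y_t)-\sum_{t=1}^Tf_t(x^*),\qquad x^*\in\arg\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
By rescaling the space and dividing the losses by $M+GR$, we assume in the algorithm and the proofs that
$$R=1,\qquad r=1/\kappa,\qquad M+G\le1.$$

An *operation* is a real arithmetic step, a comparison, or a draw of one uniform or Gaussian scalar. A stored vector is played by pointing to it. If every action must be copied out, this adds $n$ per round to the cost of any algorithm.

### 2.2 Additional Notation And Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms. The gauge of $\mathcal K$ is $\gamma(x)=\inf\{s>0:x\in s\mathcal K\}$. The function $\pi(x)=\max\{1,\gamma(x)\}$ is convex and $\kappa$-Lipschitz. A *gauge evaluation with accuracy $\epsilon$* returns some $p\in[\pi(x),(1+\epsilon)\pi(x)]$. Then $x/p\in\mathcal K$.

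We use three standard facts. Here $z$ is a standard Gaussian vector.

* **(F1)** If $g$ is $\ell$-Lipschitz, then $\Pr(|g(z)-\mathbb Eg(z)|>\ell s)\le2e^{-s^2/2}$.
* **(F2)** If $Q\succeq0$, then $\Pr(z^\top Qz>s\operatorname{tr}Q)\le\sqrt2e^{-s/4}$. This follows from $\mathbb Ee^{z_1^2/4}=\sqrt2$ by the Jensen and Markov inequalities.
* **(F3)** If $P,C\succeq0$ and $L$ is a positive integer, then $\operatorname{tr}((PCP)^L)\le\operatorname{tr}(C^LP^{2L})$. This is the Lieb–Thirring inequality [14].

### 2.3 Basic Algorithmic Ingredients

#### 2.3.1 Extended Loss Functions

The following variant of the extension in [8] can be evaluated anywhere from one feasible query.

**Lemma 1.** *The function $\tilde f_t(x)=\pi(x)\big(f_t(x/\pi(x))+7\big)$ is convex and $9\kappa$-Lipschitz on $\mathbb R^n$. It equals $f_t+7$ on $\mathcal K$, and*
$$\tilde f_t(x)\ge f_t(x/\pi(x))+7+6(\pi(x)-1).$$

*Proof.* For each $y\in\mathcal K$ choose $g_y\in\partial f_t(y)$. The subgradient inequality at the point $x/\pi(x)$ is tight for $y=x/\pi(x)$, so
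$$\tilde f_t(x)=\max_{y\in\mathcal K}\big\{g_y^\top x+(f_t(y)-g_y^\top y+7)\,\pi(x)\big\}.$$
The coefficient of $\pi(x)$ lies in $[6,8]$. Each function in the maximum is therefore convex and $(1+8\kappa)$-Lipschitz. The other claims hold because $\pi=1$ and $f_t+7\ge6$ on $\mathcal K$. ∎

#### 2.3.2 Evaluating The Gauge

We use the following theorem of Lee, Sidford and Wong [13]. Given a separation oracle for a convex set inside a box of radius $\kappa$, one can find a point of the set or certify that it contains no ball of radius $\delta$. In expectation this takes $O(n\log(n\kappa/\delta))$ oracle calls and $O(n^3\log^{O(1)}(n\kappa/\delta))$ operations. The reduction below is the classical one through the polar body.

**Lemma 2.** *A gauge evaluation with accuracy $\epsilon\in(0,1/2)$ takes $O(\log(\kappa/\epsilon))$ membership queries. Alternatively, it takes an expected $O(n\log^2(n\kappa/\epsilon))$ linear optimization calls and $O(n^3\log^{O(1)}(n\kappa/\epsilon))$ operations.*

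*Proof.* Assume $x\ne0$. Since $\|x\|\le\gamma(x)\le\kappa\|x\|$, bisection proves the first claim.

For the second, recall that $\gamma(x)=\max_{y\in\mathcal K^\circ}x^\top y$, where the polar body satisfies $\mathcal B^n\subseteq\mathcal K^\circ\subseteq\kappa\mathcal B^n$. Maximizing $y^\top v$ over $v\in\mathcal K$ either shows that $y\in\mathcal K^\circ$ or separates $y$ from $\mathcal K^\circ$.

Apply [13] to $\{y\in\mathcal K^\circ:x^\top y\ge s\}$ with $\delta=\epsilon/6$. If a point is found, then $\gamma(x)\ge s$. Otherwise $(1-2\delta)\gamma(x)<s$. Indeed, for a maximizer $y^*$, the ball $(1-\delta)y^*+\delta\mathcal B^n$ lies in $\mathcal K^\circ$, and $x^\top y\ge(1-2\delta)\gamma(x)$ on it.

After $O(\log(\kappa/\epsilon))$ bisection steps we have $s_-\le\gamma(x)\le s_+/(1-2\delta)$ with $s_+\le(1+\delta)s_-$. Return $\max\{1,s_+/(1-2\delta)\}$. ∎

#### 2.3.3 Smoothed Loss Functions

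The next inequality plays the role of the quadratic surrogates in [8, 12]. It holds for comparators $v$ at any distance.

**Lemma 3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz. Let $z\sim N(0,I)$, $S=zz^\top-I$, $0<\sigma\le1/\sqrt n$ and $0<\lambda\le1$. Then $\mathbb E[\varphi(\sigma z)S]\succeq0$. Moreover, for all $v,h\in\mathbb R^n$ with $\|h\|\le1$,*
$$\mathbb E\big[\varphi(\sigma z)\,(z^\top v+\lambda h^\top Sv-2\sigma\operatorname{tr}S)\big]\le\sigma\big(\varphi(v)-\mathbb E\varphi(\sigma z)\big)+O\big(\Lambda(1+\|v\|)e^{-1/(4\lambda^2)}\big).$$

*Proof.* The matrix $\sigma^{-2}\mathbb E[\varphi(\sigma z)S]$ is the Hessian at $0$ of the convex function $v\mapsto\mathbb E\varphi(v+\sigma z)$. This proves the first claim.

Let $a=\nabla\varphi(\sigma z)$, which exists almost surely, and let $\rho=1+\lambda h^\top z$. Gaussian integration by parts gives
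$$\mathbb E[\varphi(\sigma z)(z^\top v+\lambda h^\top Sv)]=\sigma\,\mathbb E[\rho\,a^\top v],\qquad\mathbb E[\varphi(\sigma z)\operatorname{tr}S]=\sigma\,\mathbb E[a^\top z].\tag{1}$$
Put $\Gamma_v=\varphi(v)-\varphi(\sigma z)-a^\top(v-\sigma z)$. Then $0\le\Gamma_v\le2\Lambda(\|v\|+\sigma\|z\|)$ and
$$a^\top v=\varphi(v)-\varphi(0)+\Gamma_0-\Gamma_v.$$
If $\rho\in[0,2]$, then $\rho(\Gamma_0-\Gamma_v)\le2\Gamma_0$. The event $\rho\notin[0,2]$ has probability at most $2e^{-1/(2\lambda^2)}$, so by Cauchy–Schwarz it contributes at most the stated error. Up to that error, since $\mathbb E\rho=1$,
$$\mathbb E[\rho\,a^\top v]\le\varphi(v)-\varphi(0)+2\,\mathbb E\Gamma_0=\varphi(v)+\varphi(0)-2\,\mathbb E\varphi(\sigma z)+2\sigma\,\mathbb E[a^\top z].$$
Now use $\varphi(0)\le\mathbb E\varphi(\sigma z)$, multiply by $\sigma$, and substitute (1). ∎

## 3 ALGORITHM AND ANALYSIS

The rounds are split into $N=\lceil T/K\rceil$ consecutive blocks of length at most $K$. Between blocks, Algorithm 1 keeps a center $\mu$, a sampling matrix $B$, a vector $\theta$ of accumulated gradients, and a variance counter $V$. It restarts when $\theta$ or $V$ becomes large. Inside a block, Algorithm 2 works only with scalars.

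---

**Algorithm 1: Block Bandit Pair Method**

**Data:** horizon $T$, block size $K$, parameters $\sigma,\lambda,\eta,\tau,\epsilon$.

Start in the state $(\mu,B,\theta,V)=(0,3I,0,0)$. For each block:

1. Draw independent $z,z'\sim N(0,I)$. Set $x=\mu+\sigma Bz$ and $x'=\mu+\sigma Bz'$.
2. Play the block by Algorithm 2 with input $(x,x')$, and receive $D$.
3. Set $\alpha=\eta D$ and $H=\lambda\alpha(zz^\top-I)$. Compute
$$B^+=B(I+H)^{-1},\qquad\theta^+=\theta+\alpha z-H\theta,$$
$$\mu^+=\mu-4B^+(\theta^+-\theta),\qquad V^+=V+(40D^2+1)/T.$$
4. If $I+H$ is singular or $V^++\|\theta^+\|^2/2>1/8$, return to the starting state. Otherwise move to $(\mu^+,B^+,\theta^+,V^+)$.

---

**Algorithm 2: Playing a Pair**

**Data:** points $x,x'$.

Evaluate the gauge at $x$ and $x'$ with accuracy $\epsilon$, obtaining $p$ and $p'$. Store $x/p$ and $x'/p'$, and set $D=0$. In each round $t$ of the block:

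1. Let $b_t$ be $\tau D$ clipped to $[-1/2,1/2]$.
2. With probability $(1-b_t)/2$, play $y_t=x/p$ and set $\Delta_t=\frac{2}{1-b_t}\cdot\frac p{p'}\,(f_t(y_t)+7)$.
3. Otherwise, play $y_t=x'/p'$ and set $\Delta_t=-\frac{2}{1+b_t}\,(f_t(y_t)+7)$.
4. Add $\Delta_t$ to $D$.

**Result:** $D$.

---

For a sufficiently large absolute constant $C_0$ and a free parameter $\nu$, set
$$L=\lceil C_0\log T\rceil,\quad\lambda=\frac1L,\quad\sigma=\frac1{200\nu L^2},\quad\eta=\frac1{\sqrt{nLT}},\quad\tau=\frac{320}{\eta\sigma T},\quad\epsilon=e^{-L},$$
$$K=\left\lfloor\max\left\{\frac{\nu^2}{\kappa^2},\ \frac{\sqrt{T/n}}{\kappa L^3}\right\}\right\rfloor.$$
If $T<\nu^2nL^5$, the learner simply plays the origin. We have not optimized constants.

**Theorem 1 (Main theorem).** *Let $T\ge2$ and $\nu\ge\max\{n,\kappa\}$. With these parameters, all plays are feasible and*
$$\mathbb E[\mathcal R_T]=O\big((M+GR)\,\nu\sqrt{nT}\,\log^{5/2}T\big).$$
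*The learner makes $O(W)$ gauge evaluations and performs $O(T+n^2W)$ operations, where*
$$W=\min\big\{\kappa^2T/\nu^2,\ \kappa\sqrt{nT}\log^3T\big\}.$$
*Given only a linear optimization oracle, it makes $O(nW\log^2T)$ calls and performs $O(T)+\tilde O(n^3W)$ operations, in expectation. In particular, for $M+GR=O(1)$:*

1. *If $\kappa\le n$, the choice $\nu=n$ gives regret $\tilde O(n^{3/2}\sqrt T)$. With a gauge oracle, the average number of operations per round is*
$$O\Big(1+\min\big\{\kappa^2,\ \kappa n^{5/2}T^{-1/2}\log^3T\big\}\Big).$$
2. *For every $\kappa$, the choice $\nu=\kappa n$ gives regret $\tilde O(\kappa n^{3/2}\sqrt T)$. This takes $O(T)$ operations and $O(T/n^2)$ gauge evaluations, or $\tilde O(nT)$ operations and $\tilde O(T/n)$ linear optimization calls.*

For example, at every horizon part 1 gives $O(1)$ operations per round on the Euclidean ball, $O(\sqrt n)$ on the nuclear-norm ball of square matrices, and $O(n)$ on every $\ell_p$ ball.

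With a gauge oracle, the operation bound can also be made to hold in every round, after $O(n^2)$ operations of setup. Run two copies on alternate blocks, and let each do its matrix work while the other plays. The proof applies to each copy, so the regret bound at most doubles. This serves the same purpose as the one-block delay in [9].

### 3.1 Analysis

Assume $T\ge\nu^2nL^5$. Then $n,\kappa,\nu,L\le T$, and both expressions defining $K$ give
$$1\le K\le T/(nL^5).\tag{2}$$
Constants hidden by $O(\cdot)$ in this section do not depend on $C_0$. A quantity is *negligible* if it is $O(T^ce^{-L/c})$ for an absolute constant $c$, and we denote such quantities by $\iota$. We take $C_0$ so large that every negligible quantity below is at most $T^{-3}$, and that $L$ exceeds any absolute constant we need.

We compare the learner with the $2n$ points
$$\mathcal U=\big\{(1-1/T)x^*\pm e_i/(\kappa T):i=1,\dots,n\big\}\subseteq\mathcal K,$$
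where $e_i$ are the standard basis vectors. A bar denotes an average over $u\in\mathcal U$. For a state with $\det B>0$, define
$$v_u=B^{-1}(u-\mu),\qquad w_u=v_u-4\theta,\qquad\Phi_u=\sqrt{1+\|w_u\|^2},$$
and the potential
$$\Psi=2\|\theta\|^2+\theta^\top\bar w+(1-V)\bar\Phi+2V+\frac{2\sigma}{\lambda}\log\det(B/3).$$

A state is *admissible* if $\det B>0$, $\|B\|\le6$ and $V+\|\theta\|^2/2\le1/8$. In an admissible state, $\|\theta\|\le1/2$ and $\|v_u\|\le3\Phi_u$.

In Lemmas 4, 5 and 7 we fix a block that starts in an admissible state. Expectations are conditional on the past, and sums over $t$ range over the block. Write
$$F=\sum_t\tilde f_t,\qquad\pi=\pi(x),\qquad\pi'=\pi(x'),\qquad q=1+|\pi-\pi'|,\qquad\zeta=\frac{\kappa}{\nu L}\le\frac1L.$$

Given everything before the coin flip of round $t$, the mean of $\Delta_t$ is
$$d_t=\frac p{p'}\big(f_t(x/p)+7\big)-\big(f_t(x'/p')+7\big)=\frac{\tilde f_t(x)-\tilde f_t(x')}{\pi'}+O(\epsilon q).\tag{3}$$
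Here we used $\pi/\pi'\le q$, and that the gauge error moves each played point by at most $\epsilon$. We also have $|\Delta_t|\le33q$.

The block is *regular* if the following three conditions hold.

* **(a)** $z^\top Qz\le L\operatorname{tr}Q$ for $Q=I$, $Q=\theta\theta^\top$, $Q=(B^\top B)^L$, and $Q=v_uv_u^\top$ for each $u\in\mathcal U$.
* **(b)** $|\pi-\pi'|\le\zeta/2$, and $|\tilde f_t(x)-\tilde f_t(x')|\le\zeta/2$ for every round $t$ of the block.
* **(c)** Every partial sum of $\Delta_t-d_t$ has absolute value at most $50\sqrt{KL}$.

Our first lemma is the counterpart of the block variance bound in [9]. It shows that any part of $\mathbb E[D^2]$ beyond order $K$ is matched by the gain from leaning the coin.

**Lemma 4.** *The block is irregular with negligible probability. On a regular block, $|\alpha|\le1/(nL^2)$. Moreover,*
$$\tau\,\mathbb E[D^2]\le2\sum_t\mathbb E[b_td_t]+O(\tau K).\tag{4}$$

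*Proof.* Condition (a) fails with negligible probability by (F2).

Each difference in (b) has mean zero. As a function of $(z,z')$, it is Lipschitz with constant at most $\sqrt2\cdot9\kappa\cdot6\sigma\le\zeta/(2L)$. By (F1), condition (b) fails with negligible probability, and every fixed moment of $q$ is $O(1)$.

Under (b) we have $|d_t|\le\zeta$ and $|\Delta_t|\le50$. Conditionally on $(z,z',p,p')$, the Azuma–Hoeffding inequality shows that each partial sum violates (c) with probability at most $2e^{-L/2}$. This proves the first claim.

Let $D_t$ be the value of $D$ just before round $t$. Since $D^2=\sum_t(2D_t\Delta_t+\Delta_t^2)$,
$$\mathbb E[D^2]=2\sum_t\mathbb E[D_td_t]+O(K).$$
Also $|\tau D_t-b_t|\le\tau|D_t|\,\mathbf 1\{\tau|D_t|>1/2\}$. Hence (4) follows once we show
$$\sum_t\mathbb E\big[|D_td_t|\,\mathbf 1\{\tau|D_t|>1/2\}\big]=O(K).\tag{5}$$
Since $|D_td_t|=O(Kq^2)$, events of negligible probability contribute negligibly to (5). There are two cases.

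*Case 1: $K\zeta^2\le1$.* Under (b), the conditional mean of $|D_t|$ given $(z,z',p,p')$ is at most $K\zeta+50\sqrt K\le51\sqrt K$. The left side of (5) is therefore at most $51K^{3/2}\zeta+\iota=O(K)$. On a regular block $|D|\le51\sqrt{KL}$, so (2) gives $|\alpha|\le51/(nL^{5/2})$.

*Case 2: $K\zeta^2>1$.* Now $K>\nu^2/\kappa^2$, so $K\le\sqrt{T/n}/(\kappa L^3)$. On a regular block, $|D|$ and all $|D_t|$ are at most
$$K\zeta+50\sqrt{KL}\le51K\zeta\sqrt L\le\frac{51\sqrt{T/n}}{\nu L^{7/2}}.$$
Since $\tau=64000\,\nu L^{5/2}\sqrt{n/T}$, this gives $\tau|D_t|=O(1/L)\le1/2$. Only irregular blocks contribute to (5), which proves it. The same bound gives $|\alpha|\le51/(n\nu L^4)$. ∎

Next we bound the regret of a block, $\mathrm{Reg}=\sum_t\big(\mathbb Ef_t(y_t)-\overline{f_t(u)}\big)$, in terms of the extended losses.

**Lemma 5.** *With $\omega=\mathbb E[1/\pi']\in(0,1]$,*
$$\mathrm{Reg}\le\omega\big(\mathbb EF(x)-\overline{F(u)}\big)-\frac12\sum_t\mathbb E[b_td_t]+\iota.$$

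*Proof.* The variables $\pi,\pi'$ are independent, identically distributed, and at least $1$. Put $\beta=\omega(\mathbb E\pi-1)$. Jensen's inequality gives $\omega\,\mathbb E\pi\ge1$, so $1-\omega\le\beta$. Consequently,
$$\mathbb E\Big|\frac\pi{\pi'}-1\Big|\le\mathbb E\,\frac{(\pi-1)+(\pi'-1)}{\pi'}=\beta+1-\omega\le2\beta.$$

Averaged over the coin flip, the loss in round $t$ is
$$\tfrac12\big(f_t(x/p)+f_t(x'/p')\big)-\tfrac{b_t}2\big(f_t(x/p)-f_t(x'/p')\big).$$
By (3), the last bracket differs from $d_t$ by at most $8|p/p'-1|$. Since $|b_t|\le1/2$,
$$\mathbb Ef_t(y_t)\le\mathbb Ef_t(x/\pi)-\tfrac12\mathbb E[b_td_t]+4\beta+O(\epsilon).$$

For $u\in\mathcal U$, put $g=\mathbb Ef_t(x/\pi)-f_t(u)$, so that $g\le2$. Lemma 1 gives
$$\omega\big(\mathbb E\tilde f_t(x)-\tilde f_t(u)\big)\ge\omega g+6\beta\ge g-2(1-\omega)+6\beta\ge g+4\beta.$$
Combine the last two displays, sum over $t$, and average over $u$. ∎

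The following lemma shows that the potential is positive and that a restart can only lower it.

**Lemma 6.** *If $\det B>0$, $0\le V\le1/5$ and $\|\theta\|\le3/4$, then*
$$\Psi\ge0.99+V+\|\theta\|^2/2.$$
*In the starting state, $\Psi<1.06$.*

*Proof.* The two points of $\mathcal U$ with index $i$ have vectors $w_u$ that differ by $2B^{-1}e_i/(\kappa T)$. The triangle, AM–GM and Hadamard inequalities give$$\bar\Phi\ge\frac1{\kappa Tn}\sum_{i=1}^n\|B^{-1}e_i\|\ge\frac{(\det B)^{-1/n}}{\kappa T}.$$
Since $\bar\Phi\ge1$ and $\log(3\kappa T)\le L$, it follows that
$$\log\det(B/3)\ge-n\log(3\kappa T\bar\Phi)\ge-nL\bar\Phi.$$
As $2\sigma/\lambda=1/(100\nu L)$, the last term of $\Psi$ is at least $-\bar\Phi/100$.

Put $c=0.99-V$, so that $c\ge0.79>\|\theta\|$. By Cauchy–Schwarz,
$$\theta^\top w_u+c\,\Phi_u\ge\sqrt{c^2-\|\theta\|^2}\ge c-\tfrac32\|\theta\|^2.$$
Averaging over $u$ and adding $2\|\theta\|^2+2V$ proves the first claim. In the starting state $\|w_u\|\le1/3$, so $\Psi=\bar\Phi\le\sqrt{10/9}<1.06$. ∎

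We now show that the potential pays for the regret of each block.

**Lemma 7.** *Let $\Psi'$ be the potential of the state in which the next block starts. On a regular block, $\Psi'\ge0$, and that state meets the conditions for admissibility, except possibly the bound on $\|B\|$. Moreover,*
$$\mathbb E\big[\Psi'\,\mathbf 1\{\mathrm{regular}\}\big]\le\Psi-\eta\sigma\,\mathrm{Reg}+O(K/T).$$

*Proof.* Suppose first that the block is regular. Write $S=zz^\top-I$ and $s=nL\alpha^2=D^2/T$. By Lemma 4 and condition (a),
$$s\le L^{-3},\qquad\|H\|\le n|\alpha|\le L^{-2},\qquad\|\alpha z\|\le\sqrt s.$$
For $v=\theta$ or $v=v_u$, condition (a) gives $\|Sv\|\le2\sqrt nL\|v\|$, and so $\|Hv\|\le\sqrt s\,\|v\|$.

The update satisfies $(B^+)^{-1}(u-\mu^+)=(I+H)v_u+4(\theta^+-\theta)$. Hence
$$w_u^+=w_u+Hv_u,\qquad\|Hv_u\|\le3\sqrt s\,\Phi_u,\qquad\|\theta^+-\theta\|\le2\sqrt s.\tag{6}$$

In particular, Lemma 6 applies to the updated state, whose potential we call $\Psi^+$. If a restart occurs, then $\Psi^+>0.99+1/8>1.06$. Thus $0\le\Psi'\le\Psi^+$ whether or not there is a restart. The admissibility claim follows from $\det B^+>0$ and the restart rule.

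We bound the change in each part of the potential. Fix $u$ and drop it from the notation. Since $H$ is symmetric and $v=w+4\theta$,
$$(\theta^+-\theta)^\top(4\theta+w)+\theta^\top Hv=(\alpha z-H\theta)^\top v+\theta^\top Hv=\alpha z^\top v.$$
Therefore $2\|\theta\|^2+\theta^\top w$ increases by
$$\alpha z^\top v+2\|\theta^+-\theta\|^2+(\theta^+-\theta)^\top Hv\le\alpha z^\top v+14s\Phi.\tag{7}$$

Put $h=(1-V)w/\Phi$, so that $\|h\|\le1$. Concavity of the square root gives
$$\Phi^+\le\Phi+\frac{w^\top Hv+\|Hv\|^2/2}{\Phi},$$
and (6) gives $\Phi^+\ge\Phi/2$. Since $V^+-V=40s+1/T$,
$$(1-V^+)\Phi^+\le(1-V)\Phi+h^\top Hv+\tfrac92s\Phi-\Big(20s+\frac1{2T}\Big)\Phi.\tag{8}$$

Finally, $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$, and condition (a) gives $\operatorname{tr}H^2\le2n^2\alpha^2$. Hence
$$\frac{2\sigma}\lambda\big(\log\det B^+-\log\det B\big)\le-2\sigma\alpha\operatorname{tr}S+s.\tag{9}$$

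Add (7), (8) and (9), and average over $u$. The terms involving $s$ have a nonpositive sum. So on a regular block,
$$\Psi'\le\Psi+\alpha\chi(z)+\frac{80D^2+2}T-\frac{\bar\Phi}{2T},\tag{10}$$
where
$$\chi(z)=\overline{z^\top v_u+\lambda h_u^\top Sv_u}-2\sigma\operatorname{tr}S.$$

We have $\mathbb E\chi=0$, $(\mathbb E\chi^4)^{1/4}=O(\bar\Phi)$ and $(\mathbb E\alpha^4)^{1/4}=O(K)$. By Hölder's inequality, irregular blocks contribute at most $\iota\bar\Phi$ to $\mathbb E|\alpha\chi|$. Since $\Psi\ge0$ and the block is regular with probability at least $1/2$, inequality (10) yields
$$\mathbb E\big[\Psi'\,\mathbf 1\{\mathrm{regular}\}\big]\le\Psi+\mathbb E[\alpha\chi]+\frac{80\,\mathbb E[D^2]+2}T-\frac{\bar\Phi}{4T}+\iota\bar\Phi.\tag{11}$$

By (3), the independence of $z$ and $z'$, and $\mathbb E\chi=0$,
$$\mathbb E[\alpha\chi]\le\eta\,\mathbb E\Big[\frac{F(x)-F(x')}{\pi'}\,\chi(z)\Big]+\iota\bar\Phi=\eta\omega\,\mathbb E[F(x)\chi(z)]+\iota\bar\Phi.$$
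The function $\varphi(v)=F(\mu+Bv)$ is convex and $54\kappa K$-Lipschitz, and $\varphi(v_u)=F(u)$. Applying Lemma 3 for each $u$, and then Lemma 5, gives
$$\mathbb E[\alpha\chi]\le-\eta\sigma\,\mathrm{Reg}-\frac{\eta\sigma}2\sum_t\mathbb E[b_td_t]+\iota\bar\Phi.$$

On the other hand, $80/T=\eta\sigma\tau/4$, so (4) gives
$$\frac{80\,\mathbb E[D^2]}T\le\frac{\eta\sigma}2\sum_t\mathbb E[b_td_t]+O(K/T).$$
The two sums cancel in (11), and the term $-\bar\Phi/(4T)$ absorbs all the terms $\iota\bar\Phi$. ∎

It remains to show that the sampling matrix stays bounded. Let $\mathcal G_m$ be the event that the first $m$ states are admissible and the first $m-1$ blocks are regular. This event is determined before block $m$ begins, and $\mathcal G_1$ always holds.

**Lemma 8.** $\Pr(\mathcal G_{N+1})\ge1-1/T$.

*Proof.* For a state, define
$$Z=e^{-LV}\operatorname{tr}\big((B^\top B/9)^L\big).$$
The starting state has $Z=n$. Consider a regular block that begins in an admissible state, and put
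$$Q=\frac{(B^\top B)^L}{\operatorname{tr}((B^\top B)^L)},\qquad Y=2L\operatorname{tr}(QH).$$

For $|\xi|\le L^{-2}$ we have $(1+\xi)^{-2L}\le1-2L\xi+4L^2\xi^2$. By condition (a),
$$\operatorname{tr}(QH^2)=\lambda^2\alpha^2\big((\|z\|^2-2)\,z^\top Qz+1\big)\le2n\alpha^2.$$
Applying (F3) with $P=(I+H)^{-1}$ and $C=B^\top B$ now gives
$$\frac{Z^+}Z\le e^{-40Ls}\operatorname{tr}\big(Q(I+H)^{-2L}\big)\le e^{-40Ls}(1-Y+8Ls)\le1-Y,$$
where the last step uses $|Y|\le1/2$. Allowing for a restart, the next value of $Z$ is at most $(1-Y)Z+n$.

By (3), the matrix $\mathbb EH$ differs negligibly from $\lambda\eta\omega\,\mathbb E[F(x)S]$, which is positive semidefinite by Lemma 3. Irregular blocks contribute negligibly to $\mathbb E|Y|$. Hence
$$\mathbb E\big[(1-Y)\mathbf 1\{\mathrm{regular}\}\big]\le1+1/T.$$
Let $Z_m$ be the value at the start of block $m$. By induction, for $m\le N\le T$,
$$\mathbb E\big[Z_{m+1}\mathbf 1\{\mathcal G_m\text{ holds and block }m\text{ is regular}\}\big]\le e(m+1)n.$$

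On the event in this display, Lemma 7 shows that $\mathcal G_{m+1}$ can fail only if the new sampling matrix has norm above $6$. In that case $Z_{m+1}\ge e^{-L/8}4^L\ge e^L$, which has negligible probability by Markov's inequality. Lemma 4 and a union bound over the blocks finish the proof. ∎

*Proof of Theorem 1.* If $T<\nu^2nL^5$, playing the origin has regret at most $T\le\nu\sqrt{nT}L^{5/2}$. So assume $T\ge\nu^2nL^5$. All plays are feasible by the definition of a gauge evaluation.

Let $\Psi_m$ be the potential at the start of block $m$. Let $\mathrm{Reg}_m$ be the expected regret of that block against the average over $\mathcal U$, conditional on the past. By Lemma 7,
$$\mathbb E[\Psi_{m+1}\mathbf 1_{\mathcal G_{m+1}}]\le\mathbb E[\Psi_m\mathbf 1_{\mathcal G_m}]-\eta\sigma\,\mathbb E[\mathrm{Reg}_m\mathbf 1_{\mathcal G_m}]+O(K/T).$$
Summing over $m$, and using Lemma 6 and $NK\le2T$, gives
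$$\sum_{m=1}^N\mathbb E[\mathrm{Reg}_m\mathbf 1_{\mathcal G_m}]=O\Big(\frac1{\eta\sigma}\Big)=O\big(\nu\sqrt{nT}\,L^{5/2}\big).$$

The regret in a single round is at most $2$, so by Lemma 8 removing the indicators adds at most $2$. Every $u\in\mathcal U$ is within $2/T$ of $x^*$, so changing the comparator to $x^*$ adds at most $2$ more. Undoing the normalization proves the regret bound.

Each round of Algorithm 2 takes $O(1)$ operations. Each block takes two gauge evaluations and $O(n^2)$ further operations. Indeed, $I+H$ is a multiple of the identity plus a rank-one matrix, so $B^+$ can be computed by the Sherman–Morrison formula. The number of blocks is $N\le2T/K=O(W)$. The counts for a linear optimization oracle follow from Lemma 2 with $\epsilon=e^{-L}$. Parts 1 and 2 follow by substituting $\nu$. ∎
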